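# Translation Synchronization Has No Critical Space Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the camera trajectories on which translation synchronization loses uniqueness. The classical uniqueness theorem assumes generic locations in space, whereas a moving camera stays on a curve. In the plane this restriction matters, because some graphs that determine generic locations fail at every placement on a circle. We prove that no nonplanar curve behaves this way. In every dimension d ≥ 3, independent locations attain the generic rank almost surely, provided only that no hyperplane has positive probability. This yields a complete classification of analytic trajectories. We also prove a deterministic counterpart: any 2n+3 points in ℝ³ with no four coplanar contain a uniquely solvable placement of every generically solvable graph on n vertices. Finally, we find the order of every eigenvalue of the connection Laplacian on an arc of length h → 0 with nonzero curvature and torsion. The spectral gap of a solvable graph is Θ(h²) if the graph is also solvable on a circle, and Θ(h⁴) otherwise.

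## 1. Introduction

This paper concerns the recovery of camera locations from relative directions given along the edges of a graph. He, Ruan, and Huang [10] solve this problem with the fourth eigenvector of a connection Laplacian, and show that the noiseless solution is unique exactly when the fifth eigenvalue is positive. Their discussion of uniqueness is motivated by images taken from a moving vehicle. Their supplement also proposes a planar test that amounts to placing the cameras on a regular polygon.

Both situations put all cameras on one curve. Whiteley's characterization of uniqueness [18] does not apply there, since it excludes a null set that could contain every placement on the curve. This does happen in the plane: K₃,₃ determines generic planar locations but never determines six locations on a circle [5]. We call a curve in ℝᵈ *critical* if some graph that determines generic locations in ℝᵈ fails at every placement on the curve. Which curves are critical in space?

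The natural suspect is the twisted cubic, the spatial analogue of a conic, which is indeed critical for distance measurements [5, 7]. We show that for directions, no nonplanar analytic curve is critical. The reason is the inequality (d+1)/2 ≤ 2d/3, which holds exactly when d ≥ 3.

We then use this theorem in two ways. First, we remove randomness and show that every sufficiently large point set in general position supports all solvable graphs, where 2n+3 points are enough. Second, we determine the conditioning of short trajectories. Here the circle returns. It has no bearing on uniqueness along a space curve, but it decides the order of the spectral gap.

## 2. Related Work

Earlier results fall into three groups: generic uniqueness, restricted placements, and conditioning.

### 2.1. Generic uniqueness

Whiteley [18, Theorem 8.2.2] characterized generic direction rigidity in all dimensions, and Tanigawa [16] gave another proof. For d = 2 it is equivalent to Laman's theorem [12]. Its use in structure from motion is described in [2, 15]. These results cover locations that have a density in ℝᵈ. Our Theorem 1 reaches the same conclusion under a hypothesis that is also necessary for identically distributed locations.

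Our proof borrows two ideas. Treating rigid pieces as bodies joined at shared hinges follows Tay [17]. An induction that finds either a rigid piece or an element of degree two appears in Katoh and Tanigawa [11].

### 2.2. Restricted placements

Bolker and Roth [5] related flexes of bipartite frameworks to quadrics. Crespo Ruiz and Santos [7] studied distance rigidity on the moment curve, where it is weaker than generic rigidity for every d ≥ 2. For d = 2 they identified it with a matroid characterized by Bernstein [4]. Directions and distances give the same matroid in the plane, so these papers settle the case of conics. To our knowledge, the question has not been studied for directions when d ≥ 3. In coding theory, Brakensiek, Dhar, and Gopi [6] showed that points on curves behave generically for a different family of determinants.

Fekete and Jordán [8] and Adiprasito and Nevo [1] realize distance-rigid graphs on small grids or on small, suitably chosen point sets. In our Theorem 3, the point set is arbitrary apart from general position.

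### 2.3. Conditioning

The stability bounds of [10] depend on the spectral gap and the pseudo-inverse of the connection Laplacian. Manam and Govindu [14] identified thin triangles as a source of sensitivity. Our Theorem 4 gives exact exponents for every connected graph. Its grouping of eigenvalues by powers of h resembles the flat limit of kernel matrices [3].

## 3. Problem Statement and Approach Overview

### 3.1. Problem Statement

Let 𝒢 be a graph with vertices 1,…,n and edge set ℰ. A *placement* is a tuple t = (t₁,…,tₙ) of distinct points of ℝᵈ. Given weights w_ij > 0, the connection Laplacian L = L(𝒢,t) is defined by

$$u^TLu=\sum_{ij\in\mathcal E}w_{ij}\,\|(I_d-v_{ij}v_{ij}^T)(u_i-u_j)\|^2,\qquad v_{ij}=\frac{t_i-t_j}{\|t_i-t_j\|}.$$

Its kernel consists of all u with u_i − u_j ∈ ℝ(t_i − t_j) on every edge. It contains the *trivial* solutions u_i = a + λt_i. We say that 𝒢 is *solvable at t* if there are no others. For n ≥ 2 this means rank L = dn − d − 1. For d = 3 it means that the fifth smallest eigenvalue λ₅ is positive.

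Our goal is to find the rank and spectrum of L when t is confined to a curve or a finite set.

### 3.2. Approach Overview

Section 4.1 gives the rank of L under a minimal assumption on the locations. Section 4.2 classifies trajectories. Section 4.3 treats finite point sets, and Section 4.4 treats short arcs. The proofs are in the supplementary material.

### 3.3. Notations

For an edge set F, let V(F) be its set of endpoints. Define

$$r_d(\mathcal G)=\min_{\mathcal P}\sum_{F\in\mathcal P}\big(d|V(F)|-d-1\big),$$

where 𝒫 ranges over the partitions of ℰ into nonempty sets. This is the generic rank of L [16, 18], and the rank at any placement is at most r_d(𝒢).

Let r∘(𝒢) be the rank of the planar Laplacian at generic points of a nondegenerate conic. Rotating each u_i by a right angle turns planar direction constraints into bar-and-joint constraints. Hence, by [7, Theorems 1.1 and 2.2, Proposition 3.1] and [4, Theorem 4.2], r∘(𝒢) does not depend on the conic. It equals the largest number of edges in a subgraph that has an acyclic orientation with no alternating closed trail.

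## 4. Approach

### 4.1. Uniqueness without Generic Locations

**Theorem 1.** *Let d ≥ 3. Let t₁,…,tₙ be independent random points of ℝᵈ with Pr(t_i ∈ Π) = 0 for every i and every affine hyperplane Π. Then almost surely*

$$\operatorname{rank}L(\mathcal G,t)=r_d(\mathcal G)\quad\text{for every graph }\mathcal G\text{ on }\{1,\dots,n\}.$$

*Proof:* See Section A. □

The laws may differ from camera to camera and may be supported on curves, surfaces, or fractals.

For a common atomless law, the hypothesis is necessary. The cycle on d+1 vertices is solvable exactly when its edge vectors satisfy only one linear relation up to scale, that is, when its vertices are affinely independent. A law that charges a hyperplane therefore fails on this cycle with positive probability. In ℝ³ we conclude that **a law which works for the 4-cycle works for every graph.**

### 4.2. Classification of Trajectories

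**Theorem 2.** *Let γ : I → ℝ³ be a nonconstant real-analytic curve on an open interval, and let 𝒢 be connected with n ≥ 3. The following table gives the condition under which 𝒢 is solvable at t_i = γ(τ_i) for almost every τ ∈ Iⁿ. If the condition fails, then 𝒢 is solvable at no placement on γ.*

| Trajectory | Condition |
|---|---|
| not contained in a plane | r₃(𝒢) = 3n − 4 |
| planar, but not contained in a conic or a line | r₂(𝒢) = 2n − 3 |
| contained in a nondegenerate conic | r∘(𝒢) = 2n − 3 |
| contained in a line | never |

*Proof:* See Section B. □

The first row is the new one. The second follows from the classical Henneberg argument, and the third comes from [4, 7].

### 4.3. Uniqueness on Finite Point Sets

A *twisted cubic* is a projective image of the moment curve (τ, τ², τ³), with τ = ∞ allowed.

**Theorem 3.** *Let r₃(𝒢) = 3n − 4. Suppose that Z ⊂ ℝ³ consists of either*

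1. *2n + 3 points, no four of which are coplanar, or*
2. *n + 2 points of a twisted cubic.*

*Then 𝒢 is solvable at some placement on n distinct points of Z.*

*Proof:* See Section C. □

At least n points are needed, so the first bound has the optimal order and the second is within two of optimal. The planar analogue is false for point sets of every size, as points on a circle show.

### 4.4. Spectrum on a Short Arc

**Theorem 4.** *Let γ be a unit-speed C³ curve in ℝ³ with nonzero curvature and torsion at 0. Let 𝒢 be connected, put t_i = γ(hτ_i), and let the weights stay between two positive constants. For almost every τ ∈ ℝⁿ, the spectrum of L as h ↓ 0 is as follows.*

| Size of eigenvalue | Number of eigenvalues |
|---|---|
| Θ(1) | 2(n − 1) |
| Θ(h²) | r∘(𝒢) − (n − 1) |
| Θ(h⁴) | r₃(𝒢) − r∘(𝒢) − (n − 1) |
| exactly 0 | 3n − r₃(𝒢) |

*In particular, if n ≥ 3 and r₃(𝒢) = 3n − 4, then λ₅ = Θ(h²) when r∘(𝒢) = 2n − 3, and λ₅ = Θ(h⁴) otherwise.*

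*Proof:* See Section D. □

Theorem 1 is what rules out nonzero eigenvalues of order smaller than h⁴.

**Remark 1.** With optimal weights, the first-order relative mean squared error in [10, Section D.3] is ½ Tr(L†). If all directions have variance σ² and t is normalized as in that paper, these weights are Θ(σ⁻²). The first-order relative error is therefore Θ(σ/h) for graphs that are solvable on a circle, and Θ(σ/h²) for all other solvable graphs.

## 5. Examples

**The polygon test.** Let 𝒢 be bipartite with n ≥ 3, and place it on the unit circle in ℝ². Set u_i = t_i^⊥ on one side and u_j = −t_j^⊥ on the other, where ⊥ denotes rotation by a right angle. On an edge, u_i − u_j = (t_i + t_j)^⊥ is parallel to t_i − t_j. Two vertices on the same side show that u is nontrivial. This classical flex [5] shows that the necessity claim in [10, Theorem 4] fails for the Laman graph K₃,₃. By Theorem 2, the test becomes correct if the polygon is replaced by random points on any analytic plane curve that lies in no conic. Random points on a helix give a correct test in space.

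**One extra edge.** Suppose two groups of at least two images each are taken along the same short arc, and only pairs from different groups are matched. The graph K_{a,b} is solvable in space, since it grows from a 4-cycle by attaching vertices with two edges each. It is bipartite, so λ₅ = Θ(h⁴). Now add one edge inside a group. The graph then grows from that edge by the same operation, so it is solvable on a circle and λ₅ = Θ(h²).

**General position is not enough for a fixed placement.** Take complete graphs on a₁,…,a₄ and on b₁,…,b₄, and add four paths a_k m_k b_k. Hold the first clique still and dilate the second about a point o, possibly at infinity. This motion extends to m_k exactly when o lies in the plane a_k m_k b_k. Four generic planes have no common point, so the graph is generically solvable. Now choose o, a_k, b_k generically, and choose m_k generically in the plane o a_k b_k. No four cameras are coplanar, yet uniqueness fails. Thus Theorem 1 does not follow from general position of the sample, and Theorem 3 cannot hold for every placement in Z.

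## 6. Conclusions and Limitations

We have shown that confining cameras to a nonplanar analytic curve costs nothing in uniqueness. The exceptional behavior of conics is particular to the plane, although it still governs conditioning on short arcs in space.

Three limitations remain. We do not know whether 2n+3 can be lowered to n. The constants in Theorem 4 depend on the graph, the curve, the times, and the bounds on the weights. Finally, Theorem 2 does not classify piecewise trajectories that contain straight or planar segments.

## References

[1] K. Adiprasito and E. Nevo. Rigidity with few locations. arXiv:1806.03322, 2018.

[2] F. Arrigoni and A. Fusiello. Bearing-based network localizability: a unifying view. *IEEE TPAMI*, 41, 2019.

[3] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 42, 2021.

[4] D. I. Bernstein. Completion of tree metrics and rank 2 matrices. *Linear Algebra Appl.*, 533, 2017.

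[5] E. D. Bolker and B. Roth. When is a bipartite graph a rigid framework? *Pacific J. Math.*, 90, 1980.

[6] J. Brakensiek, M. Dhar, and S. Gopi. Generalized GM-MDS: polynomial codes are higher order MDS. *STOC*, 2024.

[7] L. Crespo Ruiz and F. Santos. Bar-and-joint rigidity on the moment curve coincides with cofactor rigidity on a conic. *Combinatorial Theory*, 3(1), 2023. arXiv:2106.08923.

[8] Z. Fekete and T. Jordán. Rigid realizations of graphs on small grids. *Comput. Geom.*, 32, 2005.

[9] A. Frank and L. Szegő. Constructive characterizations for packing and covering with trees. *Discrete Appl. Math.*, 131, 2003.

[10] Z. He, H. Ruan, and Q. Huang. A robust translation synchronization algorithm. *3DV*, 2025.

[11] N. Katoh and S. Tanigawa. A proof of the molecular conjecture. *Discrete Comput. Geom.*, 45, 2011.

[12] G. Laman. On graphs and rigidity of plane skeletal structures. *J. Engrg. Math.*, 4, 1970.

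[13] L. Lovász. Flats in matroids and geometric graphs. *Combinatorial Surveys*, 1977.

[14] L. Manam and V. M. Govindu. Sensitivity in translation averaging. *NeurIPS*, 2023.

[15] O. Özyeşil and A. Singer. Robust camera location estimation by convex programming. *CVPR*, 2015.

[16] S. Tanigawa. Generic rigidity matroids with Dilworth truncations. *SIAM J. Discrete Math.*, 26, 2012. arXiv:1010.5699.

[17] T.-S. Tay. Linking (n−2)-dimensional panels in n-space II. *Graphs Combin.*, 5, 1989.

[18] W. Whiteley. Some matroids from discrete applied geometry. *Contemp. Math.*, 197, 1996.

# Supplementary Material

## A. Proof of Theorem 1

We pass to a class of linear systems that is closed under merging rigid pieces. Section A.1 states the key lemma, Section A.2 deduces the theorem, and Section A.3 proves the lemma.

### A.1. Key Lemma

A *block system* H consists of a finite nonempty set ℬ of blocks and subsets N₁,…,Nₙ ⊆ ℬ. Given nonzero vectors p_i ∈ ℝ^{d+1}, define

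$$\mathcal S(H)=\{x\in(\mathbb R^{d+1})^{\mathcal B}: x_B-x_{B'}\in\mathbb Rp_i\text{ whenever }B,B'\in N_i\},$$

$$c(H)=(d+1)|\mathcal B|-d\sum_{i:\,N_i\neq\emptyset}(|N_i|-1).$$

Counting equations gives dim 𝒮(H) ≥ c(H).

For a partition 𝒫 of ℬ, the system H/𝒫 has the classes of 𝒫 as its blocks, and N_i is replaced by the set of classes that meet it. We identify 𝒮(H/𝒫) with the elements of 𝒮(H) that are constant on each class. Put g(H) = max_𝒫 c(H/𝒫). Then

$$\dim\mathcal S(H)\ge g(H),\qquad g(H/\mathcal P)\le g(H),\qquad g(H)\ge d+1. \tag{1}$$

The last inequality comes from the partition with one class.

**Lemma 1.** *Let d ≥ 3. Let the p_i be independent, each lying in any given proper linear subspace with probability zero. Then dim 𝒮(H) = g(H) almost surely.*

### A.2. Completing the Proof of Theorem 1

There are finitely many graphs, so fix one. We may assume that it has edges and no isolated vertices. The locations are almost surely distinct, and the vectors p_i = (t_i, 1) satisfy the hypothesis of Lemma 1. Let ℬ = ℰ, and let N_i be the set of edges at i.

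If u ∈ ker L, then each edge e = ij has a unique x_e = (a_e, λ_e) with u_k = a_e − λ_e t_k for k = i, j. Two edges at i assign the same value to u_i exactly when x_e − x_{e′} ∈ ℝp_i. Hence ker L ≅ 𝒮(H). Moreover,

$$c(H/\mathcal P)=(d+1)|\mathcal P|-d\Big(\sum_{F\in\mathcal P}|V(F)|-n\Big)=dn-\sum_{F\in\mathcal P}\big(d|V(F)|-d-1\big).$$

So g(H) = dn − r_d(𝒢), and Lemma 1 gives the theorem. □

### A.3. Proof of Lemma 1

By (1), it suffices to prove dim 𝒮(H) ≤ g(H) almost surely. We use induction on |ℬ| + Σ|N_i|. The claim is clear for one block. Otherwise, apply the first of the following cases that occurs.

**Case 1: some N_i has one element.** Replacing N_i by the empty set changes neither 𝒮 nor g.

**Case 2: some N_i = {B, B′} has two elements.** Obtain H₀ by emptying N_i, and obtain H₁ by merging B and B′. Both systems are smaller than H. The subspace

$$U=\{x_B-x_{B'}:x\in\mathcal S(H_0)\}$$

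depends only on the vectors p_j with j ≠ i. Condition on these vectors.

If U is proper, then almost surely p_i ∉ U. The constraint at i then forces x_B = x_{B′}, so

$$\dim\mathcal S(H)=\dim\mathcal S(H_1)=g(H_1)\le g(H).$$

If U = ℝ^{d+1}, then the constraint at i has rank d on 𝒮(H₀), so

$$\dim\mathcal S(H)=g(H_0)-d\le g(H).$$

The last step uses c(H/𝒫) ≥ c(H₀/𝒫) − d for every 𝒫.

**Case 3: some block B lies in at most one N_i.** Delete B to obtain H′. Put k = d+1 if B lies in no N_i, and k = 1 otherwise. In the second situation N_i has other members, since Case 1 does not apply. Thus dim 𝒮(H) = dim 𝒮(H′) + k. Adding the class {B} to any partition for H′ raises c by k, so g(H) ≥ g(H′) + k.

**Case 4: every nonempty N_i has at least three elements, and every block lies in at least two of them.** Put m = Σ|N_i|. There are at most m/2 blocks and at most m/3 nonempty sets N_i. Therefore

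$$c(H)\le m\Big(\frac{d+1}{2}-\frac{2d}{3}\Big)=\frac{m(3-d)}{6}\le 0.$$

This is the only use of d ≥ 3.

Remove one element from one N_i to obtain H′. Then c(H′) ≤ d < g(H′). So a partition 𝒫 attaining g(H′) has a class with at least two blocks. By induction, almost surely

$$\dim\mathcal S(H')=c(H'/\mathcal P)\le\dim\mathcal S(H'/\mathcal P).$$

Every element of 𝒮(H′) is therefore constant on the classes of 𝒫. Since 𝒮(H) ⊆ 𝒮(H′), we get 𝒮(H) = 𝒮(H/𝒫). The system H/𝒫 is smaller than H, so almost surely dim 𝒮(H) = g(H/𝒫) ≤ g(H). □

## B. Proof of Theorem 2

Sample the τ_i independently from a positive density on I. A nonzero analytic function has only isolated zeros. Hence every plane or conic that does not contain γ has probability zero. The first row now follows from Theorem 1.

If γ lies in a plane, then L is the direct sum of the planar Laplacian and an ordinary graph Laplacian of rank n − 1. Solvability in space is then equivalent to solvability in that plane. The third row follows from the definition of r∘, because a nonzero polynomial in independent atomless parameters is almost surely nonzero. On a line, the rank is 2(n − 1) < 3n − 4. An analytic curve in a degenerate conic lies in a line, so the rows cover all cases. The negative statements hold because the rank never exceeds its generic value.

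It remains to prove sufficiency in the second row. If r₂(𝒢) = 2n − 3, then 𝒢 has a spanning subgraph built from one edge by the two Henneberg steps [12]:

- add a vertex joined to two old vertices;
- delete an edge ab, and add a vertex joined to a, b, and a third old vertex c.

Almost surely no three locations are collinear, so the first step preserves solvability.

For the second step, deleting ab leaves a single solution u up to scale and trivial solutions, and u_a − u_b is not parallel to t_a − t_b. With the new vertex at q, the remaining equations in (y, λ) ∈ ℝ² × ℝ are

$$\det(q-t_k,\;y-\lambda u_k)=0,\qquad k=a,b,c.$$

Expand the determinant of this system along the λ column. The entries of that column are affine in q, and so are the complementary minors det(q − t_k, q − t_l). The determinant thus has degree at most two in q.

When q is the midpoint of t_a and t_b, the first two equations force λ = 0, and then y = 0. So the determinant is a nonzero polynomial. Its zero set lies in a conic and has probability zero. □

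## C. Proof of Theorem 3

We place the vertices one at a time. We show that this process can get stuck only if nearly all unused points lie on a twisted cubic. In that case Theorem 1 lets us start again on the cubic.

### C.1. Key Lemmas

A loopless multigraph M on n ≥ 2 vertices is *tight* if it has 3n − 4 edges and every set of k ≥ 2 vertices spans at most 3k − 4 edges. It then has at most two edges between any pair of vertices. If n ≥ 3, it has minimum degree at least three.

We call M *independent at t* if one can choose a normal ν_e ⊥ t_i − t_j for each edge e = ij so that the equations ν_e·(u_i − u_j) = 0 are linearly independent. For tight M, these equations then have only the trivial solutions.

We use two published results.

**Rado's theorem for subspaces** ([13]; see [16, Theorem 2.1]). Finitely many real subspaces R_e have linearly independent representatives if and only if dim Σ_{e∈F} R_e ≥ |F| for every index set F.

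**The Frank–Szegő theorem** ([9], with k = 3). Every tight multigraph with at least three vertices arises from a tight multigraph by the following *extension*, for some j ∈ {0, 1, 2}. Add a vertex v, replace j edges ab by pairs av, vb, and add 3 − j further edges at v. We call the replaced edges *pinched*.

**Lemma 2.** *Let M be tight, with n ≥ 3, and independent at some placement. Then any n + 2 points of a twisted cubic contain a placement at which M is independent.*

**Lemma 3.** *Let Z have at least four points, no four coplanar. Let the tight multigraph M be an extension of the tight multigraph M′ by a vertex v, and let M′ be independent at a placement t in Z. Call an unused point q ∈ Z bad if M is not independent when t_v = q. Then either there are at most eight bad points, or all but at most two of them lie on one twisted cubic.*

### C.2. Completing the Proof of Theorem 3

In both parts, no four points of Z are coplanar. If n ≤ 4, every placement in Z is affinely equivalent to a generic one. So assume n ≥ 5.

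At a generic placement, choose 3n − 4 independent scalar equations from the edges of 𝒢. They define a multigraph M. It is tight, because the equations on any k ≥ 2 vertices have a four-dimensional space of trivial solutions. Wherever M is independent, 𝒢 is solvable. Part 2 now follows from Lemma 2.

For part 1, build M from a double edge by extensions. Place the double edge at any two points of Z, and place each later vertex at an unused point that is not bad. At least n + 4 ≥ 9 points are unused at every step. If all of them are bad, then Lemma 3 gives n + 2 points of Z on a twisted cubic, and Lemma 2 places all of M there. □

### C.3. Proof of Lemma 2

Put p_i = (t_i, 1), and identify u_i with the class of (u_i, 0) in ℝ⁴/ℝp_i. An edge equation becomes φ_e(u_i) = φ_e(u_j), where φ_e is a linear functional that vanishes on p_i and p_j. Independence is therefore projectively invariant. We may assume that the given points lie on the moment curve, with a set T of n + 2 finite parameters.

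By Rado's theorem, M is independent at t exactly when, for every edge subset F, the Laplacian of the graph underlying F has rank at least |F|. By Theorem 1, all these ranks are maximal at almost every placement on the moment curve. Hence M is independent at some distinct parameters τ₁,…,τₙ.

Number the vertices in order of nonincreasing degree. An affine change of parameter is induced by an affine map of ℝ³, so we may assume τ₁, τ₂ ∈ T.

Identify functionals on ℝ⁴ with polynomials of degree at most three in a variable x. Then φ_e = (x − τ_i)(x − τ_j)ℓ_e(x), where deg ℓ_e ≤ 1. The dual of ℝ⁴/ℝp_i has the basis (x − τ_i)·{1, x, x²}. In these bases, the row of e contains the coefficients of

$$(x-\tau_j)\ell_e(x)\ \text{ in block }i,\qquad -(x-\tau_i)\ell_e(x)\ \text{ in block }j.$$

A trivial solution is determined by its values at vertices 1 and 2. We can therefore delete four columns from these two blocks and obtain a nonsingular square matrix. Fix τ₁, τ₂, and all ℓ_e. The determinant is then a nonzero polynomial f(τ₃,…,τₙ).

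Let k ≥ 3. Only the deg(k) rows at k involve τ_k, and they do so linearly. In every nonzero term of the determinant, three of these rows use block k, whose entries do not involve τ_k. So f has degree at most D_k = deg(k) − 3 in τ_k.

The numbers D₁ ≥ … ≥ Dₙ are nonnegative and sum to 3n − 8. For 3 ≤ k ≤ n we have k(n + 3 − k) ≥ 3n, and hence

$$D_k\le\frac{3n-8}{k}<n+3-k.$$

Now choose τ₃,…,τₙ in order. At step k, the set T has n + 3 − k unused values, and at most D_k values make the remaining polynomial vanish identically. The process therefore ends with distinct values in T at which f ≠ 0. □

### C.4. Proof of Lemma 3

Fix normals that make M′ independent, and delete the equations of the j pinched edges. Let X be the solution space of the remaining equations, modulo trivial solutions. Then dim X = j.

For distinct neighbors a, b of v and for u ∈ X, define an affine function of q by

$$\Phi_{ab}(u)(q)=\det(q-t_a,\;t_b-t_a,\;u_b-u_a).$$

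It depends linearly on u. For a set A of at least two neighbors and an unused point q, let X_A(q) be the space of those u ∈ X for which some u_v satisfies u_v − u_a ∈ ℝ(q − t_a) for all a ∈ A. We record three facts.

(a) If Φ_ab(u) ≠ 0, its zero set is a plane through t_a and t_b. This plane contains at most one unused point.

(b) If u violates the equation of a pinched edge ab, then Φ_ab(u) ≠ 0. Every nonzero u ∈ X violates some pinched equation, and every pinched equation is violated by some u ∈ X.

(c) If u ∈ X_A(q), then Φ_ab(u)(q) = 0 for all distinct a, b ∈ A.

Let q be bad. Apply Rado's theorem to the possible equations of the 3 + j edges at v, restricted to the solutions of all other equations. It gives a set F of edges at v whose possible equations span fewer than |F| dimensions. Let A be the set of their other endpoints.

One neighbor carries at most two edges and supplies two dimensions, so |A| ≥ 2. Since no three points of Z are collinear, the constraints from A determine u_v. The span therefore has dimension 3 + j − dim X_A(q), and

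$$3+j-\dim X_A(q)<|F|\le 3+j.$$

This leaves two types of bad points.

**Type I: X_A(q) = X and |F| ≥ 4.** The set F omits at most j − 1 edges at v, so A contains both ends of some pinched edge ab. For each pinched edge, fix one u that violates it. Facts (a)–(c) then allow at most one q for that edge. So there are at most two points of Type I.

**Type II: j = 2, A is the set of all neighbors, and dim X_A(q) = 1.** Here |A| ≥ 3. Call a nonzero element of X_A(q) a *witness* for q. By (a)–(c), each line in X contains witnesses for at most one point.

First suppose that Φ_bc vanishes on all of X for some pair b, c. Every element of X then has a unique representative with u_b = u_c = 0. For a witness, this forces u_v = 0, and so u_a ∈ ℝ(q − t_a) for every a ∈ A. By (b), we can choose a so that the map u ↦ u_a is nonzero. Its kernel accounts for at most one point. All other points of Type II lie in t_a + {u_a : u ∈ X}, which is contained in a plane through t_a. So there are at most three points of Type II.

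Now suppose that none of the maps Φ_ab is zero, and choose distinct a, b, c ∈ A. The kernels of Φ_ab, Φ_bc, and Φ_ca account for at most three points. For any other point q with witness u, the zero sets of Φ_ab(u), Φ_bc(u), and Φ_ca(u) are the three face planes at q of the tetrahedron q t_a t_b t_c. Hence (q, 1) is a nonzero multiple of

$$\psi(u)=\Phi_{ab}(u)\wedge\Phi_{bc}(u)\wedge\Phi_{ca}(u)\in\Lambda^3(\mathbb R^4)^*\cong\mathbb R^4.$$

The four coordinates of ψ are cubic forms on X ≅ ℝ². This is the classical generation of a cubic curve by three pencils of planes.

If these four forms are linearly dependent, the points in question are coplanar. There are then at most 3 + 3 points of Type II, and at most eight bad points in total.

If they are independent, they form a basis of the binary cubics, so ψ parametrizes a twisted cubic. They also have no common nontrivial zero, so the three kernels are trivial. Every point of Type II then lies on this cubic. □

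## D. Proof of Theorem 4

Let κ₁ and κ₂ be the curvature and torsion at 0. In the Frenet frame at γ(0), write t_i = (h x_i, h² y_i, h³ z_i). Taylor's theorem gives

$$x_i=\tau_i+O(h),\qquad y_i=\tfrac{\kappa_1}{2}\tau_i^2+O(h),\qquad z_i=\tfrac{\kappa_1\kappa_2}{6}\tau_i^3+o(1).$$

The limit points lie on a twisted cubic, and their first two coordinates lie on a parabola. For almost every τ, the τ_i are distinct and the planar rank on the parabola is r∘(𝒢). By Theorem 1, the spatial rank on the cubic is r₃(𝒢) for almost every τ as well. Fix such a τ.

**Separating the coordinates.** Let D be the edge-vertex incidence matrix of 𝒢. Let A_h and B_h be the diagonal matrices with entries (y_i − y_j)/(x_i − x_j) and (z_i − z_j)/(x_i − x_j). Then A_h = A₀ + O(h) and B_h → B₀.

An edge whose entries are α and β has direction (1, hα, h²β). For small h, the vectors (−hα, 1, 0) and (−h²β, 0, 1) form a uniformly well-conditioned basis of its normal plane. Write u = (ξ, η, ζ) by coordinates. Then, uniformly in u,

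$$u^TLu\asymp\|D\eta-hA_hD\xi\|^2+\|D\zeta-h^2B_hD\xi\|^2.$$

Substitute η′ = η − hD†A_hDξ and ζ′ = ζ − h²D†B_hDξ. Put P_h = (I − DD†)A_hD and Q_h = (I − DD†)B_hD. By orthogonality, the right-hand side equals

$$\|D\eta'\|^2+\|D\zeta'\|^2+q_h(\xi),\qquad q_h(\xi)=h^2\|P_h\xi\|^2+h^4\|Q_h\xi\|^2. \tag{2}$$

The substitution tends to the identity. By the min–max principle, the ordered eigenvalues of L and of (2) therefore agree up to constant factors. The first two terms of (2) contribute 2(n − 1) eigenvalues of order one and two zeros.

**Computing the limiting ranks.** Apply the same elimination to the limit points on the parabola and on the cubic, with no powers of h. It gives

$$k_2:=\operatorname{rank}P_0=r_\circ(\mathcal G)-(n-1),\qquad k_3:=\operatorname{rank}\begin{pmatrix}P_0\\Q_0\end{pmatrix}=r_3(\mathcal G)-2(n-1).$$

**Bounding the remaining eigenvalues.** Let μ₁ ≥ … ≥ μₙ be the eigenvalues of q_h.

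- For k ≤ k₂, we have μ_k = Θ(h²). Indeed, q_h(ξ) = O(h²)‖ξ‖², and the k-th singular value of P_h has a positive limit.
- For k > k₂, we have μ_k = O(h⁴). Indeed, ker P₀ has codimension k₂, and ‖P_hξ‖ = O(h)‖ξ‖ on it.
- For k ≤ k₃, we have μ_k = Ω(h⁴). Indeed, q_h(ξ) ≥ h⁴(‖P_hξ‖² + ‖Q_hξ‖²) for h ≤ 1, and the k-th singular value of the stacked matrix has a positive limit.
- For k > k₃, we have μ_k = 0, because rank L ≤ r₃(𝒢) at every placement.

So k₂ eigenvalues have order h², another k₃ − k₂ have order h⁴, and 2 + n − k₃ = 3n − r₃(𝒢) vanish. These are the stated counts. □
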